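# How Much Invariance Is Possible in the Random Assignment Problem?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mennle and Seuken (2020) showed that, with $n\ge4$ agents and $n$ objects, no symmetric and ordinally efficient mechanism is both *upper invariant* and *lower invariant*. These two axioms consist of $(n-1)(n-2)$ conditions, one for each pair $j\neq k$: swapping the objects in positions $k$ and $k+1$ must not change an agent's probability for its top $j$ objects. Either axiom alone secures half of the conditions. We determine, up to constant factors, how many of them a symmetric and ordinally efficient mechanism must violate. The answer is $\Theta(n\log n)$. For the upper bound, we construct an ordinally efficient, anonymous, neutral, and non-bossy mechanism that violates at most $\log_2 n$ conditions for each $j$. For the lower bound, we show that every symmetric and ordinally efficient mechanism violates $\Omega(\log n)$ conditions for all but $o(n)$ values of $j$. If *swap monotonicity* is also required, the answer rises to $\Theta(n^2)$, so that within this class the Probabilistic Serial mechanism is optimal up to a constant factor.

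## 1 Model

There are $n$ *agents* $N=\{1,\dots,n\}$ and a set $M$ of $n$ *objects*. Agent $i$ reports a strict *preference order* $P_i$ over $M$, and $\mathbf P=(P_i,P_{-i})$ is a *preference profile*. We write orders as lists, best object first. A set of objects inside a list stands for its members in a fixed order. The set of the top $j$ objects of $P$ is $U_j(P)$.

An *assignment* is a bi-stochastic matrix $x=(x_{i,o})_{i\in N,o\in M}$ with rows $x_i$. For $E\subseteq M$, agent $i$ *holds* the amount $x_i(E)=\sum_{o\in E}x_{i,o}$ of $E$. A *mechanism* $\varphi$ maps every profile to an assignment.

We call the numbers $j\in\{1,\dots,n-1\}$ *levels* and write
$$F_i^j=x_i(U_j(P_i)),\qquad F_i^0=0,\qquad F_i^n=1 .$$
Unless another assignment is specified, $x=\varphi(\mathbf P)$.

## 2 Properties of Mechanisms

### 2.1 Ordinal Efficiency

**Definition 1 (Ordinal Efficiency).** An assignment $y$ *dominates* $x$ at $\mathbf P$ if $y\ne x$ and $F_i^j(y)\ge F_i^j(x)$ for all $i$ and $j$. A mechanism is *ordinally efficient* if it never selects a dominated assignment.

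Our lower bounds use only one consequence of this, the *no-trade property*: if $P_i:o\succ o'$ and $P_{i'}:o'\succ o$, then $x_{i,o'}=0$ or $x_{i',o}=0$.

### 2.2 Incentive Properties

A *$k$-swap* by an agent exchanges the objects in positions $k$ and $k+1$ of its report, while all other reports stay fixed.

**Definition 2 (Swap Monotonicity).** $\varphi$ is *swap monotonic* if every swap by an agent $i$ either leaves $x_i$ unchanged, or strictly lowers $i$'s probability for the object that moves down and strictly raises it for the object that moves up.

**Definition 3 (Upper and Lower Invariance).** $\varphi$ is *upper invariant* if no $k$-swap changes the swapping agent's probabilities for the objects in positions $1,\dots,k-1$. It is *lower invariant* if the same holds for positions $k+2,\dots,n$.

We split these two axioms into their individual conditions.

**Definition 4 (Invariance Conditions).** Let $j,k\in\{1,\dots,n-1\}$ be distinct. *Condition $(j,k)$* requires that no $k$-swap by any agent $i$, at any profile, changes $F_i^j$. If it is violated, we say that position $k$ *disturbs* level $j$. The number of violated conditions is $v(\varphi)$.

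Upper invariance is equivalent to the conditions with $j<k$, and lower invariance to those with $j>k$.

The conditions also describe what information a mechanism uses. Two orders with the same sets $U_k$ for all $k\in K$ are connected by swaps at positions outside $K$. Hence $F_i^j$ depends on $P_i$ only through $U_j(P_i)$ and the sets $U_k(P_i)$ for which $k$ disturbs $j$, and none of the latter can be omitted.

### 2.3 Fairness and Other Properties

**Definition 5.** $\varphi$ is

- *symmetric* if agents with the same report receive the same row,
- *anonymous* if permuting the reports permutes the rows accordingly,
- *neutral* if renaming the objects permutes the columns accordingly,
- *non-bossy* if a change in $i$'s report that preserves $x_i$ preserves all of $x$.

Every anonymous mechanism is symmetric.

## 3 Prior Results

Bogomolnaia and Moulin (2001) proved that strategyproofness, ordinal efficiency, and symmetry conflict for $n\ge4$. Strategyproofness is the conjunction of swap monotonicity, upper invariance, and lower invariance (Mennle and Seuken, 2021). The conflict persists without the first of these.

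**Theorem** (Theorem 1 in Mennle and Seuken, 2020). *If $n\geq4$ and $\varphi$ is symmetric and ordinally efficient, then $v(\varphi)\ge1$.*

See also Chun and Yun (2020), who formulate the two invariance axioms through cumulative probabilities, as we do. The second theorem of Mennle and Seuken (2020) shows that, for $n\ge 4$, lower invariance must fail for mechanisms that are swap monotonic, ordinally efficient, anonymous, neutral, and non-bossy.

Each invariance axiom is attainable by itself. The Probabilistic Serial mechanism (PS) is symmetric, ordinally efficient, swap monotonic, and upper invariant (Bogomolnaia and Moulin, 2001; Mennle and Seuken, 2021). The Rawlsian rule of Demeulemeester and Pereyra (2026) is anonymous, ordinally efficient, and lower invariant. These results place the least possible value of $v$ between $1$ and $(n-1)(n-2)/2$. We know of no earlier work that determines its order of growth.

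We borrow several ideas.

- Demeulemeester and Pereyra (2026) optimize cumulative probabilities level by level, and they observe that any order of the levels yields an anonymous and ordinally efficient rule. Our mechanisms are of this kind, with a quadratic objective. What is new is the tree order and the invariance it produces. The proof uses a decomposition in the spirit of Dulmage and Mendelsohn (1958).
- Three orders in which one object moves past two others drive the impossibility results of Chang and Chun (2017) and Liu and Zeng (2019). We combine this pattern with the alternating sum that Walker (1980) used for budget balance.
- Mennle and Seuken (2020) use swap monotonicity to move objects of probability zero down a list, as we do in Theorem 3.

## 4 Tight Bounds on the Number of Violated Conditions

The known mechanisms suggest that a designer must choose between the conditions above a swap and those below it. We first show that almost all conditions can hold together. We then prove that our construction is optimal up to a constant factor, and that no swap monotonic mechanism comes close to it for large $n$.

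### 4.1 A Possibility Result

A *search tree* on an interval of levels consists of a root $k$ and search trees on the levels smaller than $k$ and on the levels larger than $k$. The root has depth 1. Fix a search tree $\mathcal T$ on $\{1,\dots,n-1\}$. Given a profile, define the *loss at depth $h$* by
$$\Lambda_h(x)=\sum_{i\in N}\ \sum_{j\text{ of depth }h}\bigl(1-F_i^j(x)\bigr)^2 .$$
The *tree mechanism* $\varphi^{\mathcal T}$ selects the assignment that minimizes $(\Lambda_1,\Lambda_2,\dots)$ lexicographically.

**Theorem 1.** *For every search tree $\mathcal T$, the mechanism $\varphi^{\mathcal T}$ is well defined, ordinally efficient, anonymous, neutral, and non-bossy. A position $k$ disturbs a level $j$ only if $k$ is a proper ancestor of $j$. In particular, for a tree of minimum height, each level is disturbed by at most $\lfloor\log_2(n-1)\rfloor$ positions, and $v(\varphi^{\mathcal T})\le n\log_2n$.*

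*Proof.* Let $X_0$ be the set of all assignments, and let $X_h$ be the set of minimizers of $\Lambda_h$ on $X_{h-1}$. Each $X_h$ is nonempty, compact, and convex. By strict convexity of the square, every $F_i^j$ with $j$ of depth $h$ is constant on $X_h$. Thus $X_h$ consists of all assignments with certain prescribed values $F_i^j$ at the levels of depth at most $h$. In the last of these sets all values are prescribed, so it contains a single assignment.

**I. The four axioms.** Anonymity and neutrality follow from uniqueness. A dominating assignment would weakly lower every loss and strictly lower one, which proves ordinal efficiency.

For non-bossiness, suppose that a change in $i$'s report turns $x$ into $y$, with $y_i=x_i$. On the assignments with this $i$th row, the loss vectors of the two profiles differ by a constant vector. They therefore have the same minimizer, so $y=x$.

**II. A graph.** Fix a profile and a position $k$ of depth $h$. The levels of depth less than $h$ cut each agent's list into *segments*. We regard segments of different agents as distinct. The set $X_{h-1}$ consists of the nonnegative matrices with unit column sums in which each agent holds a prescribed amount of each of its segments.

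Form a bipartite graph on the segments and the objects. Join a segment of agent $i$ to an object $o$ in that segment if $x_{i,o}>0$ for some $x\in X_{h-1}$. By convexity, a single $x\in X_{h-1}$ is positive on all edges.

**III. No component contains two segments of one agent.** Suppose that a path joins a segment $\sigma$ of agent $i$ to a later segment $\sigma'$ of $i$. Starting at $\sigma$, alternately add and subtract a small $\varepsilon>0$ to the entries of $x$ along the path. The total of $\sigma$ rises by $\varepsilon$ and that of $\sigma'$ falls by $\varepsilon$. All other segment totals and all column sums stay the same, so the result is an assignment.

At the levels of depth less than $h$, this raises $F_i^j$ for the levels $j$ that separate $\sigma$ from $\sigma'$, and it changes no other value. Hence $\Lambda_1,\dots,\Lambda_{h-1}$ weakly decrease and one of them strictly decreases. This contradicts $x\in X_{h-1}$.

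**IV. Invariance.** Entries that are not edges vanish on $X_{h-1}$, and each remaining constraint involves only the edges at one vertex. So $X_{h-1}$ is a Cartesian product with one factor per component. For $j$ of depth at least $h$, the function $F_i^j$ equals, on $X_{h-1}$, a constant plus a sum of entries from one segment. Each of $\Lambda_h,\Lambda_{h+1},\dots$ is therefore a sum with one term per component, and the rest of the minimization takes place separately in each component.

Now let agent $i$ make a $k$-swap. This changes only $U_k(P_i)$, so $X_{h-1}$ and the graph stay the same. The only term of the losses that changes is $(1-F_i^k)^2$. It belongs to the component of the segment $\sigma$ that contains positions $k$ and $k+1$ of $i$'s list. The outcome in all other components is unchanged.

By III, agent $i$'s probabilities outside $\sigma$ are unchanged, and so is its total in $\sigma$. Thus $F_i^j$ can change only if positions $j$ and $j+1$ both lie in $\sigma$. These levels $j$ form the subtree rooted at $k$.

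Finally, choosing medians as roots gives every level at most $\lfloor\log_2(n-1)\rfloor$ proper ancestors. ∎

The path $1,2,\dots,n-1$, rooted at $1$, yields an upper invariant mechanism, and the reverse path yields a lower invariant one. A balanced tree satisfies a fraction $1-O((\log n)/n)$ of the conditions of both axioms.

### 4.2 An Impossibility Result for Three Preference Orders

In this subsection, $\varphi$ is symmetric and ordinally efficient. We isolate the contradiction that both lower bounds will use.

**Lemma 1.** *Fix a nonempty set $D$ of agents, the reports of all other agents, a set $\mathcal O$ of orders, and a set $E$ of objects. Consider the profiles at which the members of $D$ report orders from $\mathcal O$. Suppose that at all these profiles $D$ holds all of $E$, and that no member of $D$ changes its amount of $E$ by switching within $\mathcal O$. Then each member holds $|E|/|D|$ of $E$ at all these profiles.*

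*Proof.* Fix $Q\in\mathcal O$ and use induction on the number of members who do not report $Q$. Any such member keeps its amount when it switches to $Q$, so it holds $|E|/|D|$ by induction. The members who report $Q$ share the remainder equally. ∎

A *test* consists of an even number $r$ with $4\le r\le n$, two objects $b,d$, a set $H$ of other objects, three orders $A,B,C$, and fixed reports for the agents $r+1,\dots,n$. We require
$$B:\ b\succ d\succ H,\qquad C:\ d\succ b\succ H,\qquad A:\ b\succ H\succ d,$$
and that the fixed reports rank $H$ above both $b$ and $d$. The remaining objects may be ranked anywhere. We call the agents $1,\dots,r$ *active*. At a *test profile*, agents $1,\dots,r-1$ report $B$ or $C$, and agent $r$ reports $A$, $B$, or $C$.

**Lemma 2.** *No test has the following three properties at all of its test profiles.*

1. *Some active agent who reports $B$ or $C$ holds a positive amount of $H$.*
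2. *An active agent who switches between $B$ and $C$ keeps its amount of $\{b,d\}$.*
3. *Agent $r$ keeps its probability for $b$ when it switches between $B$ and $A$.*

*Proof.* Suppose that all three hold, and write $r=2t$. By property 1 and the no-trade property, the active agents hold all of $b$ and $d$, and agent $r$ holds none of $d$ when it reports $A$.

**I. Profiles without $A$.** By Lemma 1, each active agent holds $1/t$ of $\{b,d\}$. Suppose that $s\ge1$ active agents report $B$, and let $i$ be one of them. Then $x_{i,b}\le1/t$, and symmetry gives $x_{i,b}\le1/s$. If $x_{i,b}<1/t$, then $x_{i,d}>0$. In that case the agents who report $C$ hold none of $b$, so $x_{i,b}=1/s$. Hence
$$x_{i,b}=\min\{1/s,\,1/t\}.\tag{1}$$

**II. Profiles with $A$.** For $S\subseteq\{1,\dots,r-1\}$, let the agents in $S$ report $B$, agent $r$ report $A$, and the other active agents report $C$. Let $f_i(S)$ be $i$'s amount of $\{b,d\}$. By (1) and property 3,
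$$\sum_{i=1}^{r-1}f_i(S)=2-\min\Bigl\{\frac1{|S|+1},\frac1t\Bigr\}.$$
By property 2, $f_i(S)$ does not depend on whether $i\in S$. Therefore $\sum_S(-1)^{|S|}f_i(S)=0$ for every $i<r$, and so
$$\Delta:=\sum_{s=0}^{2t-1}(-1)^s\binom{2t-1}{s}\min\Bigl\{\frac1{s+1},\frac1t\Bigr\}=0 .$$

**III. The contradiction.** We use the identities $\frac1{s+1}\binom{2t-1}{s}=\frac1{2t}\binom{2t}{s+1}$ and $\sum_{s=0}^p(-1)^s\binom qs=(-1)^p\binom{q-1}p$. They give
$$\begin{aligned}
\Delta&=\frac1t\sum_{s=0}^{t-2}(-1)^s\binom{2t-1}s+\frac1{2t}\sum_{s=t-1}^{2t-1}(-1)^s\binom{2t}{s+1}\\
&=\frac{(-1)^t}{2t}\left[2\binom{2t-2}{t-2}-\binom{2t-1}{t-1}\right]
=\frac{(-1)^{t-1}}{2t^2}\binom{2t-2}{t-1}\ne0 .\qquad\blacksquare
\end{aligned}$$

As a first application, we determine exactly at which swap positions both invariance axioms can be imposed in full. The necessity part is close to the results of Chang and Chun (2017) and Liu and Zeng (2019) for strategyproof mechanisms.

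**Proposition 1.** *Let $n\ge4$ and $K\subseteq\{1,\dots,n-1\}$. There is a symmetric and ordinally efficient mechanism under which no position in $K$ disturbs any level if and only if $K$ contains no two consecutive numbers.*

*Proof.* If $K$ contains no two consecutive numbers, build a search tree by choosing a root outside $K$ in every interval of at least two levels. All members of $K$ become leaves, and Theorem 1 applies.

Conversely, let $k,k+1\in K$. Consider orders that place $b,c,d$ in positions $k,k+1,k+2$ and agree elsewhere. Let $A,B,C$ rank these objects as $bcd$, $bdc$, $dbc$, respectively. Put $H=\{c\}$ and $r=2\lfloor n/2\rfloor$. If $n$ is odd, agent $n$ ranks them as $cbd$. Properties 2 and 3 hold by assumption, and by Lemma 1 every agent holds $3/n$ of $\{b,c,d\}$.

It remains to check property 1. The agents who report neither $B$ nor $C$ hold at most $3/n$ of $c$ if $n$ is even, and at most $6/n$ if $n$ is odd. This is less than 1 unless $n=5$. For $n=5$, they hold at most $3/5$ of $c$ at profiles without $A$, and the derivation of (1) uses only those profiles. Agent 4 therefore holds at least $1/4$ of $b$ when it reports $A$. Agents 4 and 5 then hold at most $6/5-1/4<1$ of $c$. So property 1 always holds, contradicting Lemma 2. ∎

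### 4.3 A Lower Bound without Swap Monotonicity

The next theorem finds violations at every distance scale and in every part of the list.

**Theorem 2.** *Let $n\ge65$, and let $\varphi$ be symmetric and ordinally efficient.*

*(a) Let $w\geq 1$ be an integer, and split any $64w$ consecutive levels into 64 consecutive blocks of length $w$. Then there is a block in which every level $j$ is disturbed by some position $k$ with $w\le|j-k|<64w$.*

*(b) $v(\varphi)\ge\frac{n-1}{128}\lfloor\log_{64}(n-1)\rfloor$.*

*(c) As $n\to\infty$, all but $o(n)$ levels are disturbed by at least $(\log_2n)/2000$ positions, uniformly in $\varphi$.*

The idea is to surround $b$ and $d$ by objects that the active agents never receive. A swap whose effects have short range then behaves like a fully invariant one.

*Proof.* We begin with (a). Shift the numbering of positions and levels so that the given levels are $1,\dots,64w$. Call one of these levels $j$ *clean* if no position $k\in\{1,\dots,64w\}$ with $|j-k|\ge w$ disturbs it. Sorting by adjacent swaps gives the following fact.

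> (∗) Let $j$ be clean, and let two orders differ only in positions $p,\dots,q$, where $1\le p<q\le64w$. If $j\le p-w$ or $j\ge q-1+w$, then an agent $i$ who switches between them keeps $F_i^j$.

If (a) fails, every block contains a clean level. Choose clean levels
$$\begin{gathered}
j_0\in(0,w],\qquad j_1\in(8w,9w],\qquad j_2\in(10w,11w],\\
j_3\in(13w,14w],\qquad j_4\in(15w,16w],\qquad j_5\in(63w,64w].
\end{gathered}$$

**I. The test.** Partition the objects into $T,Z,G,H,\{b,d\},R$. The set $T$ fills all positions up to $2w$, and $R$ fills all positions after $62w$. Further, $|Z|=|G|=6w$ and $|H|=48w-2$. Split $Z$ into consecutive parts $Z_1,Z_2,Z_3$ of size $2w$, and define
$$\begin{aligned}
Q&:\ T,\ Z,\ G,\ H,\ b,\ d,\ R,\\
Q'&:\ T,\ G,\ Z,\ H,\ b,\ d,\ R,\\
B&:\ T,\ G,\ Z_1,\ b,\ Z_2,\ d,\ Z_3,\ H,\ R,\\
C&:\ T,\ G,\ Z_1,\ d,\ Z_2,\ b,\ Z_3,\ H,\ R,\\
A&:\ T,\ G,\ Z_1,\ b,\ Z_2,\ Z_3,\ H,\ d,\ R.
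\end{aligned}$$
In $B$, the objects $b$ and $d$ have positions $10w+1$ and $12w+2$. Since $n\ge65$, there is an even $r$ with $n/5+1\le r\le n/4$. Let the agents $r+1,\dots,n$ report $Q$. This defines a test. Fix any test profile.

**II. Active agents hold none of $Z$.** Let $i$ be active. We vary only $i$'s report and display it as an argument. Then
$$\begin{aligned}
x_i(G)&\le F_i^{j_1}(P_i)-F_i^{j_0}(P_i)
=F_i^{j_1}(Q')-F_i^{j_0}(Q')\\
&\le F_i^{j_4}(Q')-F_i^{j_0}(Q')
=F_i^{j_4}(Q)-F_i^{j_0}(Q)
\le\frac{16w}{n-r}.
\end{aligned}$$
The first equality is (∗) for positions $10w+1,\dots,62w$. The second is (∗) for positions $2w+1,\dots,14w$. The last inequality follows from symmetry, because more than $n-r$ agents now report $Q$ and at most $16w$ objects are involved.

Together, the active agents hold at most $16wr/(n-r)\le16w/3<|G|$ of $G$. So an agent who reports $Q$ holds some $g\in G$ with positive probability. That agent prefers every object in $Z$ to $g$, while the active agents prefer $g$ to every object in $Z$. The no-trade property proves the claim.

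**III. Property 1.** Let $E$ be the set of objects in positions $j_0+1,\dots,j_5$. It is the same for all five orders, and $|E|>62w$. The orders differ only in positions $2w+1,\dots,62w$. By (∗) and Lemma 1 with $D=N$, every agent holds $|E|/n$ of $E$.

Agents $1,\dots,r-1$ thus hold more than $62w/5>12w$ of $E$. By II, none of this lies in $Z$. The set $E\setminus(Z\cup H)$ has at most $2w+6w+2+2w\le12w$ objects, counting those in $T$, $G$, $\{b,d\}$, and $R$. So one of these agents holds a positive amount of $H$.

**IV. Property 2.** By II, an active agent $i$ who reports $B$ or $C$ has $x_i(\{b,d\})=F_i^{j_3}-F_i^{j_1}$. These two orders differ only in positions $10w+1,\dots,12w+2$. By (∗), both terms are preserved.

**V. Property 3.** By II, $x_{r,b}=F_r^{j_2}-F_r^{j_1}$ under both $B$ and $A$. These orders differ only in positions $12w+2,\dots,62w$. By (∗), both terms are preserved.

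Steps III to V contradict Lemma 2, which proves (a).

**VI. Counting.** Take a run of $64^L$ consecutive levels. Split it into 64 equal blocks, split each block in the same way, and continue for $L$ rounds. At each split, mark one block as provided by (a).

A level that lies in $p$ marked blocks is disturbed by at least $p$ positions, since the distance ranges $[64^h,64^{h+1})$ are disjoint. For a uniformly random level of the run, $p$ is binomially distributed with parameters $L$ and $1/64$.

For (b), take $L=\lfloor\log_{64}(n-1)\rfloor$. Disjoint runs cover at least half of the levels, and $p$ has mean $L/64$.

For (c), take $L=\lfloor\frac12\log_{64}n\rfloor$. Disjoint runs cover all but at most $\sqrt n$ levels. By Chebyshev's inequality, $p<L/128$ holds for at most a fraction $256/L$ of each run. For large $n$, we have $L/128\ge(\log_2n)/2000$. ∎

By Theorems 1 and 2, the least value of $v$ over symmetric and ordinally efficient mechanisms is $\Theta(n\log n)$. Requiring anonymity, neutrality, and non-bossiness does not change this order. Part (a) also shows that the effects of swaps cannot all have short range: some position disturbs a level at distance at least $\lfloor(n-1)/64\rfloor$.

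### 4.4 A Lower Bound with Swap Monotonicity

Under swap monotonicity, an agent can move an object of probability zero down its list without changing its row. This lets us carry out a given swap at a position of our choice, and a fixed number of conditions then suffices for a contradiction.

**Theorem 3.** *Let $n\ge800$, and let $\varphi$ be swap monotonic, symmetric, and ordinally efficient. Then $v(\varphi)\ge n^2/2000$.*

*Proof.* Put $m=\lfloor n/8\rfloor$ and $r=22$, and suppose that $v(\varphi)<n^2/2000$. Since $m\ge100$ and $n\le8.07m$, this implies $v(\varphi)<m(m-r)/(r+1)$.

**I. Choice of conditions.** We can choose

- $k_0\in[1,m-r]$ and $j_0\in(n-2m,n-m]$ such that none of $k_0,\dots,k_0+r$ disturbs $j_0$,
- $j_1\in(m,2m]$ and $k_1\in(4m,5m]$ such that $k_1$ does not disturb $j_1$,
- $k_2\in(m,2m]$ and $j_2\in(4m,5m]$ such that $k_2$ does not disturb $j_2$.

Indeed, there are $m(m-r)$ candidates for the first pair, and each violated condition excludes at most $r+1$ of them. There are $m^2>v(\varphi)$ candidates for each of the other pairs.

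**II. The test.** Partition the objects into $T,Z,G$, and $Y=H\cup\{b,d\}$, with $|T|=k_0-1$, $|G|=r+1$, and $|Y|=2m$. Then $|T\cup G|\le m$ and $|Z|\ge5m$. Define
$$\begin{aligned}
Q&:\ T,Z,G,H,b,d, &\qquad B&:\ T,G,b,d,H,Z,\\
A&:\ T,G,b,H,d,Z, & C&:\ T,G,d,b,H,Z .
\end{aligned}$$
The agents $r+1,\dots,n$ report $Q$ throughout. Since $|G|>r$, they always hold a positive amount of $G$. By the no-trade property, an agent who ranks some $z\in Z$ below all of $G$ holds none of $z$.

Fix a test profile and an active agent $i$, and vary only $i$'s report. Call an order *padded* if it begins with $T,G$. Under a padded order, $i$ holds none of $Z$. By swap monotonicity, it can move the objects of $Z$ to the bottom one after another without changing its row. Hence its row under a padded order depends only on how that order ranks $Y$.

**III. Property 3.** Let a padded order rank $Y$ as $y_1,\dots,y_{2m}$, and let $q\in\{0,1\}$ and $q<p<2m$. We claim that exchanging $y_p$ and $y_{p+1}$ preserves $i$'s amount of $T\cup G\cup\{y_1,\dots,y_q\}$.

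By II, we may position the objects of $Z$ freely after $G$. List $T,G,y_1,\dots,y_q$, and fill up through position $j_1$ with objects of $Z$. Next list $y_{q+1},\dots,y_{p-1}$, and fill up through position $k_1-1$ with objects of $Z$. Then list $y_p,\dots,y_{2m}$ and the rest of $Z$. This is possible because $|T\cup G|<j_1$, $k_1-j_1>2m$, and $k_1\le|Z|$. The exchange is now a $k_1$-swap, and the amount in question is $F_i^{j_1}$. This proves the claim.

Taking $q=0$ shows that $x_i(T\cup G)$ has the same value $u_i$ for all padded orders. Taking $q=1$ then shows that $x_{i,b}$ is preserved as $d$ moves down from its place in $B$ to its place in $A$. This is property 3.

**IV. Property 2.** Reposition $Z$ in $B$ so that $b$ and $d$ have positions $k_2$ and $k_2+1$, and all other positions after $G$, up to and including $j_2$, contain objects of $Z$. This is possible because $|T\cup G|<k_2<j_2\le|Z|$. By II, the row of $i$ is its row under $B$, and after a $k_2$-swap it is its row under $C$. The swap preserves $F_i^{j_2}=u_i+x_i(\{b,d\})$. This is property 2.

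**V. Property 1.** Write $Z$ as $z_1,\dots,z_\ell$. For $s=1,\dots,\ell+1$, let
$$Q_s:\ T,\ z_s,\dots,z_\ell,\ G,\ z_1,\dots,z_{s-1},\ H,\ b,\ d .$$
Then $Q_1=Q$, and $Q_{\ell+1}$ is padded. We show that passing from $Q_s$ to $Q_{s+1}$ preserves $F_i^{j_0}$.

1. Let $s<\ell$. First exchange $z_s$ and $z_{s+1}$. This is a $k_0$-swap, so it preserves $F_i^{j_0}$. Suppose that $i$ now holds a positive amount of $z_s$. Then it does not hold all of $z_{s+1}$. The other active agents hold none of $Z$, so some agent who reports $Q$ holds part of $z_{s+1}$. This contradicts the no-trade property. Hence $i$ holds none of $z_s$, and moving $z_s$ down to its place in $Q_{s+1}$ leaves $i$'s row unchanged.
2. Let $s=\ell$. Move $z_\ell$ past $G$ by swaps at $k_0,\dots,k_0+r$, which preserve $F_i^{j_0}$. By II, $i$ now holds none of $z_\ell$. Moving $z_\ell$ down to its place in $Q_{\ell+1}$ leaves $i$'s row unchanged.

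All these moves occur within the first $n-2m<j_0$ positions, so the set $U_{j_0}$ never changes. Using symmetry at the report $Q$, we obtain
$$u_i\le F_i^{j_0}(Q_{\ell+1})=F_i^{j_0}(Q)\le\frac{n-m}{n-r+1}\le\frac9{10},$$
where the last inequality holds because $n\ge800$.

Every active agent therefore holds at least $1/10$ of $Y$. Agents $1,\dots,21$ together hold more than 2 units of $Y$, so one of them holds a positive amount of $H$. This is property 1, and Lemma 2 gives a contradiction. ∎

PS is swap monotonic and violates at most $(n-1)(n-2)/2$ conditions. Adding swap monotonicity thus raises the least value of $v$ from $\Theta(n\log n)$ to $\Theta(n^2)$. In particular, balanced tree mechanisms are not swap monotonic for large $n$.

Our bounds count the violated conditions and do not measure the size of the violations. We have not optimized the constants. We leave open whether a swap monotonic, symmetric, and ordinally efficient mechanism can satisfy substantially more than half of the conditions.
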